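# A Short Proof of the Condition for Equality in a Rawlsian Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper simplifies the proof of Hooker's necessary condition for a Rawlsian distribution of resources to be egalitarian. In his model, recipient $i$ turns resources $\alpha$ into utility $c_i\alpha^p$ and receives a share of total utility proportional to $\alpha^q$, where $p,q>0$. The condition consists of $n-1$ inequalities for $n$ recipients. It is shown that all of them follow from one derivative, obtained by moving a little of everyone's allotment to the most productive recipient. Together they say that the largest productivity coefficient is at most $1+q/p$ times the mean. A similar argument gives Hooker's condition for equality in a utilitarian model with a social cost of inequality. A separate argument shows that the Rawlsian condition is also sufficient, for every population with positive mean productivity, exactly when $p(p+q-1)\le q^2$.

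## 1 Introduction

Anyone who divides a budget must decide whether the more productive claimants should get more. The difference principle of Rawls [1971] allows this only if those at the bottom gain by it. One would therefore like to know how much productivities can differ before the principle rejects equal division.

Hooker [2010] addresses this question by reading the difference principle as a lexicographic maximum (lexmax) problem. His main result (Theorem 2 and Corollary 2 of that paper) concerns productivity and utility functions that are powers of the allotment. It says that equal division can be optimal only if, for every $k$, the $k$ least productive recipients do not fall too far below the others in average productivity.

His proof is the only earlier one we know of. It first sorts the allotments by an exchange lemma. It then writes Karush-Kuhn-Tucker (KKT) conditions with $n$ multipliers, eliminates one of them, and solves the remaining $n-1$ linear equations in closed form. We prove the same theorem without any of these steps. The only fact about optimization we use is that a function maximized at the left end of an interval cannot have a positive derivative there.

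That test is a textbook device [e.g. Bertsekas, 1999], and the use of a small reform in place of a multiplier calculation is familiar from optimal taxation [e.g. Saez, 2001]. Our contribution is to notice that a single reform suffices here, because the last of Hooker's inequalities implies the rest. We also determine the exponents for which the converse of his theorem holds in every population.

Lexicographic allocation models are surveyed by Luss [1999], and fairness criteria more broadly by Chen and Hooker [2023]. Elçi et al. [2025] give a book-length treatment of the structure of fair solutions. The models below, and the statements of Theorems 1 and 2 and Corollary 1, are due to Hooker.

## 2 Overview of the Arguments

One unit of resources is divided among $n\ge 2$ recipients. An *allocation* is a vector $x\ge 0$ with $\sum_i x_i=1$, and it is *egalitarian* if every $x_i=1/n$. Recipient $i$ creates utility $u_i(x_i)$.

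Each necessary condition is proved by leaving the egalitarian allocation along a straight line. In the social cost model (Section 3), we open a small gap between two groups and compare the utility gained with the penalty incurred.

In the Rawlsian model (Sections 4 and 5), we collect a small fraction $\varepsilon$ of every allotment and give the proceeds to the most productive recipient. Let $c_n$ be that recipient's productivity coefficient and $\bar c$ the mean coefficient. To first order, total utility grows by the fraction $p(c_n/\bar c-1)\varepsilon$, while each other recipient's share of it shrinks by the fraction $q\varepsilon$. Equality can be optimal only if the first effect does not exceed the second.

Sections 4 and 5 contain the whole proof of the main theorem. Section 6 treats the converse and is not needed for that proof.

## 3 Equality When Inequality Has a Social Cost

The social cost model chooses an allocation to maximize

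$$
\sum_{i=1}^n u_i(x_i)-\beta\Big(\max_i x_i-\min_i x_i\Big). \tag{1}
$$

**Theorem 1** (Hooker) *Let each $u_i$ be differentiable at $1/n$. If the egalitarian allocation maximizes (1), then*

$$
\beta\ \ge\ \frac{k(n-k)}{n}\left(\frac1{n-k}\sum_{i=k+1}^n u_i'(1/n)-\frac1k\sum_{i=1}^k u_i'(1/n)\right) \tag{2}
$$

*for $k=1,\dots,n-1$.*

*Proof.* Starting from equality, take $\varepsilon(n-k)/n$ from each of the first $k$ recipients and give $\varepsilon k/n$ to each of the others. For small $\varepsilon\ge0$ this is an allocation with range $\varepsilon$. The right derivative of (1) at $\varepsilon=0$ is

$$
\frac kn\sum_{i=k+1}^n u_i'(1/n)-\frac{n-k}{n}\sum_{i=1}^k u_i'(1/n)-\beta .
$$

By optimality it is at most zero, which is (2). ∎

## 4 The Rawlsian Model

From now on $u_i(\alpha)=c_i\alpha^p$, and all recipients have the utility function $v(\alpha)=\alpha^q$. The exponents $p$ and $q$ are arbitrary positive numbers. As in Hooker's paper, recipients are numbered so that $0\le c_1\le\dots\le c_n$. We write $\bar c=\frac1n\sum_i c_i$.

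The total utility created is shared in proportion to the values $v(x_i)$. Recipient $i$ therefore enjoys

$$
y_i=x_i^q\,\frac{U}{V},\qquad\text{where}\quad U=\sum_{j=1}^n c_jx_j^p,\quad V=\sum_{j=1}^n x_j^q . \tag{3}
$$

The factor $U/V$ is common to everyone, so a recipient with the smallest allotment has the smallest utility.

A *lexmax* allocation maximizes the smallest $y_i$, then the second smallest subject to this, and so on. In particular it solves the first of these problems,

$$
L_1:\qquad \text{maximize } W(x)=\min_i y_i \text{ over all allocations } x .
$$

## 5 Equality in the Rawlsian Model

We can now prove the main theorem.

**Theorem 2** (Hooker) *In the model of Section 4, if the egalitarian allocation solves $L_1$, then*

$$
\frac1{n-k}\sum_{i=k+1}^n c_i-\frac1k\sum_{i=1}^k c_i\ \le\ \frac{q}{kp}\sum_{i=1}^n c_i \tag{4}
$$

*for $k=1,\dots,n-1$.*

*Proof.* Assume $\bar c>0$, since otherwise (4) reads $0\le0$. For $0\le\varepsilon<1$, consider the allocation

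$$
x_1=\dots=x_{n-1}=\frac{1-\varepsilon}{n},\qquad x_n=\frac{1-\varepsilon}{n}+\varepsilon ,
$$

for which $W=x_1^qU/V$. Let primes denote derivatives at $\varepsilon=0$. There the $x_i$ are all equal, with $x_i'/x_i=-1$ for $i<n$ and $x_n'/x_n=n-1$. Hence $U'/U=p(c_n-\bar c)/\bar c$ and $V'=0$, and optimality gives

$$
0\ \ge\ \frac{W'}{W}\ =\ -q+p\,\frac{c_n-\bar c}{\bar c}. \tag{5}
$$

Let $m$ be the mean of $c_{k+1},\dots,c_n$. By $m\le c_n$ and (5), the left side of (4) is

$$
m-\frac{n\bar c-(n-k)m}{k}\ =\ \frac nk\,(m-\bar c)\ \le\ \frac nk\,(c_n-\bar c)\ \le\ \frac{q}{kp}\,n\bar c .\qquad ∎
$$

Every lexmax allocation solves $L_1$, so Hooker's Corollary 2 follows.

**Corollary 1** (Hooker) *In the model of Section 4, if the egalitarian allocation is lexmax, then (4) holds for $k=1,\dots,n-1$.*

The last line of the proof also simplifies the condition. When $k=n-1$ we have $m=c_n$, so that this case of (4) is equivalent to

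$$
c_n\ \le\ \Big(1+\frac qp\Big)\bar c . \tag{6}
$$

The same line derives every other case from (6). Thus the $n-1$ inequalities (4) are together equivalent to (6). Productivities enter only through their maximum and their mean, which makes precise Hooker's observation that the upper tail matters much more than the lower.

The allocations used in the proof satisfy $x_1\le\dots\le x_n$. The proof therefore applies unchanged if these constraints are added to $L_1$, as they are in Hooker's analysis. In his notation, our derivative $W'$ is $-\mu_{n-1}$, the negative of the last KKT multiplier. It can be computed directly, and the other multipliers are never needed.

## 6 Sufficiency of the Condition for Equality

Condition (6) does not always guarantee equality. Take seven recipients with $c=(11,11,11,11,11,11,18)$, and let $p=1$ and $q=1/2$. Then $\bar c=12$ and (6) holds. Equal division gives $W=12/7\approx1.714$, but $x=(0.1,\dots,0.1,0.4)$ gives $W=13.8/8=1.725$. We now find the exponents for which such examples exist.

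Suppose $\bar c>0$, and let $W_0=\bar c\,n^{-p}$ be the value of $W$ under equal division. An allocation with a zero entry has $W=0<W_0$. For any other allocation, put $t_i=x_i/\min_j x_j\ge1$. Write $E$ for the average over recipients, so that $x_i=t_i/(nE[t])$. Then (3) gives

$$
\frac{W(x)}{W_0}=\frac{E[c\,t^p]/\bar c}{E[t]^p\,E[t^q]}=\frac{1+E[c\,(t^p-1)]/\bar c}{E[t]^p\,E[t^q]} . \tag{7}
$$

**Theorem 3** *In the model of Section 4, let $\gamma=p(p+q-1)$.*

*(a) If $\gamma\le q^2$, $\bar c>0$, and (6) holds, then the egalitarian allocation is the unique solution of $L_1$, and hence the unique lexmax allocation.*

*(b) If $\gamma>q^2$, then for all sufficiently large $n$ there are positive coefficients that satisfy (6) strictly and for which the egalitarian allocation does not solve $L_1$.*

*Proof.* (a) Let $x$ be a positive allocation that is not egalitarian, so that $T=\max_i t_i>1$. By (6) and $t_i\ge1$, the last numerator in (7) is at most $1+(1+q/p)(E[t^p]-1)$. We show that this bound is less than the denominator by capping the $t_i$ at a level $s$ and raising $s$ from $1$ to $T$. Define

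$$
A=E[\min(t,s)],\qquad B=E[\min(t,s)^q],\qquad C=E[\min(t,s)^p],
$$

$$
G(s)=A^pB-1-(1+q/p)(C-1).
$$

The function $G$ is continuous with $G(1)=0$, and we need $G(T)>0$. It suffices to show that $G'(s)>0$ for every $s\in(1,T)$ other than the finitely many $t_i$.

Fix such an $s$, and let $\rho>0$ be the fraction of recipients with $t_i>s$. Then $A'=\rho$, $B'=\rho qs^{q-1}$ and $C'=\rho ps^{p-1}$, so that

$$
G'(s)=\rho s^{p-1}\big[p(X-1)+q(Y-1)\big],\qquad X=(A/s)^{p-1}B,\quad Y=(A/s)^ps^q .
$$

Since $1<A\le s$, $B>1$ and $\gamma\le q^2$, we have

$$
X^pY^q=(A/s)^{\gamma}s^{q^2}B^p\ \ge\ (A/s)^{q^2}s^{q^2}B^p=A^{q^2}B^p>1 .
$$

The inequality $z-1\ge\log z$ now gives $p(X-1)+q(Y-1)\ge\log(X^pY^q)>0$, as required.

(b) Let

$$
h_r(\tau)=r(\tau^p-1)-p(\tau-1)-(\tau^q-1).
$$

For $r=1+q/p$ we have $h_r(1)=h_r'(1)=0$ and $h_r''(1)=\gamma-q^2>0$. Hence $h_r(\tau)>0$ for some $\tau>1$. Fix this $\tau$. By continuity we can lower $r$ slightly, so that $1<r<1+q/p$ and still $h_r(\tau)>0$.

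For $n>r$, set $c_n=r$ and $c_i=(n-r)/(n-1)$ for $i<n$. These coefficients are positive and nondecreasing, have mean $1$, and satisfy (6) strictly. For the allocation with $t=(1,\dots,1,\tau)$, formula (7) becomes

$$
\frac{W(x)}{W_0}=\frac{1+r(\tau^p-1)/n}{\big(1+(\tau-1)/n\big)^p\big(1+(\tau^q-1)/n\big)}=1+\frac{h_r(\tau)}{n}+O(n^{-2}).
$$

This exceeds $1$ for all large $n$. ∎

The hypothesis $\gamma\le q^2$ covers many cases of interest. Because

$$
q^2-\gamma=q(q-p)+p(1-p)=(q-p/2)^2+p(1-5p/4),
$$

it holds whenever $p\le\min(1,q)$, and it holds for every $q$ when $p\le4/5$.

As an illustration, consider Hooker's five recipients with $c=(1,2,3,4,5)$ and $p=1/2$. Condition (6) reads $5\le3(1+q/p)$, or $p/q\le1.5$, which is the threshold he reports. He concludes that the lexmax distribution is egalitarian in this range. That conclusion requires a converse to Theorem 2, and Theorem 3(a) supplies it.

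## 7 Conclusion

Hooker's necessary condition for Rawlsian equality follows from asking whether everyone else would gain from a small transfer to the most productive recipient. With productivity functions $c_i\alpha^p$ and utility function $\alpha^q$, they would gain whenever that recipient's coefficient exceeds $1+q/p$ times the mean. The comparisons between other segments of the population impose no further restriction.

When $p(p+q-1)\le q^2$ and mean productivity is positive, this one test decides whether the Rawlsian distribution is egalitarian. For all other positive exponents, there are populations that pass the test and whose least advantaged members nonetheless do better under an unequal allocation.
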